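# Sample Size and the Cardinality of the Continuum

Claude

*Autonomous unpublished manuscript*

## Abstract

The sample size needed to learn a conjunction of equality tests on $n$ real attributes is determined, when the measurable sets are those generated by the concepts. The Vapnik-Chervonenkis dimension is $n$. However, if $2^{\aleph_0}=\aleph_k$ with $2\le k<\omega$, the best learning rule needs of order $(n^{k-1}+\ln(1/\delta))/\epsilon$ examples, and if $2^{\aleph_0}>\aleph_\omega$ then $n^{k-1}$ is replaced by $2^n/\sqrt n$. In the random real models these sample sizes are needed even for closed concepts under Borel distributions. For lines in the plane and $k\ge6$, the best expected error is asymptotic to $k/(em)$ exactly when $2^{\aleph_0}=\aleph_k$.

Keywords: learning, sample size, Probably Approximately Correct (PAC), measurability, continuum.

## 1 Introduction

How many examples are needed for learning in the Probably Approximately Correct model of Valiant [Vali]? Shawe-Taylor, Anthony and Biggs [SAB] set two answers side by side. For a finite set $H$ of hypotheses, $\ln(|H|/\delta)/\epsilon$ examples suffice. For an infinite set, the cardinality is discarded in favour of the Vapnik-Chervonenkis dimension $d$. Under suitable measurability conditions, the optimal order is now known to be $(d+\ln(1/\delta))/\epsilon$ [Hann].

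The second bound of [SAB] is stated for any probability space and any set of measurable hypotheses, but its proof assigns a probability to a union over $H$ which need not be measurable. Blumer, Ehrenfeucht, Haussler and Warmuth [BEHW] impose a condition to prevent this. Adapting an example of Durst and Dudley [DuDu], they show under the continuum hypothesis that some consistent rule can otherwise fail. Campos, Fernandes and Rodrigues [CFR] have recently removed that hypothesis. These results concern badly chosen rules, and leave open what the best rule needs. Pestov [Pest] proved that, on a standard Borel space and under Martin's Axiom, a well chosen rule always achieves a bound in terms of $d$. He asked how much of this remains true in ZFC.

Cardinals are known to affect other models of learning. Ben-David, Hrubeš, Moran, Shpilka and Yehudayoff [BHMSY] gave a maximisation problem which is learnable exactly when $2^{\aleph_0}<\aleph_\omega$. Ben-David, Mansouri and Mehrotra [BMM] proved an independence result for deterministic proper learning from positive examples. Both models restrict the output of the learner.

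This paper shows that, in the generality of [SAB], the cardinality of an infinite $H$ cannot be discarded even for ordinary classification with unrestricted output. We find its effect, with matching upper and lower bounds, for conjunctions of $n$ attributes, one of the oldest examples in the subject [Vali], [Haus]. If each attribute has $\aleph_k$ values, $k\ge2$, the worst-case sample size grows as $n^{k-1}$ (Section 3). The lower bound is first proved for the $\sigma$-algebra generated by the concepts. Section 4 obtains it for Borel distributions from a Sierpiński set; by Pestov's theorem some additional hypothesis is necessary there. Section 5 gives a general upper bound, and shows how the cardinality of the continuum can be read from the learning curve for lines.

## 2 Definitions and Preliminary Results

We work in ZFC. Let $(X,\Sigma)$ be a measurable space. A *concept* is a member of $\Sigma$, regarded as a set of positive examples. Given a target concept $c$ and a probability measure $\mu$ on $\Sigma$, the *error* of $h\in\Sigma$ is
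$$\mathrm{er}_\mu(h)=\mu(h\,\triangle\,c).$$
A *rule* is any function from labelled samples of some length $m\ge1$ to $\Sigma$. We write $\Sigma^m$ for the product $\sigma$-algebra and log for the binary logarithm.

**Definition 2.1 :** *A rule is $(\epsilon,\delta)$-correct for $H\subseteq\Sigma$ if, for every $c\in H$ and every $\mu$, there is a set $Q\in\Sigma^m$ with $\mu^m(Q)\le\delta$ such that the output has error at most $\epsilon$ on every sample $\mathbf x\notin Q$ labelled by $c$. The least $m$ for which such a rule exists is $m_0(H,\epsilon,\delta)$. The class $H$ is learnable if $m_0$ is finite for all $\epsilon,\delta\in(0,1)$.*

We call $Q$ a *failure set*. This is the standard way of allowing for non-measurable events (see [KrWi]), and it is the usual definition when the error is measurable. We shall use two known bounds.

**Theorem 2.2 :** (i) [SAB, Corollary 3.4] *Let $X$ be countable with all subsets measurable, and let $\mathrm{VCdim}(H)\le D$, where $D\ge2$. If*
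$$m\ge\frac{1}{\epsilon(1-\sqrt\epsilon)}\left[2D\ln(6/\epsilon)+\ln(2/\delta)\right],$$
*then for any $c\in H$ and any $\mu$, with probability at least $1-\delta$ every $h\in H$ consistent with the sample has error at most $\epsilon$.*

(ii) [BEHW, Theorem 2.1] *On any space, if $H$ contains two non-empty concepts, one properly containing the other, and $\epsilon<1/2$, then $m_0\ge\frac{1-\epsilon}{\epsilon}\ln(1/\delta)$.*

Cardinality enters through two lemmas. Both descend from the characterisations of the alephs by Sierpiński [Sier] and Kuratowski [Kura]. For points and lines, arguments like the first are familiar from the work of Davies [Davi] and of Erdős, Jackson and Mauldin [EJM].

Let $\mathcal F$ be a lattice whose chains have bounded finite length. The *depth* of $F\in\mathcal F$ is the greatest $r$ for which there is a chain $F=F_0<\dots<F_r$. Suppose that each $G\in\mathcal F$ is assigned a countable set $\mathcal E(G)$ of elements strictly below $G$. The *list* of $F$ is then
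$$L(F)=\{G\ge F\mid F\not\le E\text{ for all }E\in\mathcal E(G)\}.$$
Note that $F\in L(F)$.

**Lemma 2.3 :** *If $|\mathcal F|\le\aleph_k$, where $1\le k<\omega$, the sets $\mathcal E(G)$ can be chosen so that, for every $r\ge1$, the list of each element of depth at most $r$ is a union of at most $\binom{r+k-2}{k-1}$ chains.*

**Proof :** In a countable lattice we let $\mathcal E(G)$ contain everything strictly below $G$, so that $L(F)=\{F\}$. This serves as the case $k=0$ of an induction.

For $k\ge1$, write $\mathcal F$ as the union of an increasing sequence of sublattices $\mathcal F_\alpha$, $\alpha<\omega_k$, each of size at most $\aleph_{k-1}$ and containing the least and greatest elements. Let $\mathcal E_\alpha$ and $L_\alpha$ be given by the induction, and put $\mathcal F_{<\alpha}=\bigcup_{\beta<\alpha}\mathcal F_\beta$. If $G$ first appears in $\mathcal F_\alpha$, let $\mathcal E(G)$ consist of $\mathcal E_\alpha(G)$ and, when $\alpha>0$, the greatest element $G^-$ of $\mathcal F_{<\alpha}$ below $G$.

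Fix $F$, and let $F_\alpha$ be the least element of $\mathcal F_\alpha$ with $F\le F_\alpha$. Call $\alpha$ a *drop* if $F_\alpha\notin\mathcal F_{<\alpha}$. The elements $F_\alpha$ at the drops form a strictly decreasing chain. Suppose that $G\in L(F)$ first appears in $\mathcal F_\alpha$. Then $F_\alpha\le G$, and $\alpha$ is a drop, for otherwise $F\le F_\alpha\le G^-$. Also $G\in L_\alpha(F_\alpha)$, because $F_\alpha\le E$ implies $F\le E$. Hence
$$L(F)\subseteq\bigcup_{\alpha\text{ a drop}}L_\alpha(F_\alpha).$$

For $k=1$ the right side is a single chain. For $k\ge2$, the elements $F_\alpha$ occurring in it have distinct depths between $0$ and $r$. Depth $0$ contributes only the greatest element, which may be added to any chain. The number of chains needed is therefore at most
$$\sum_{j=1}^r\binom{j+k-3}{k-2}=\binom{r+k-2}{k-1}.\qquad∎$$

For the second lemma, arrange the indices $1,\dots,n$ in $k$ rows, some possibly empty. Let $s^+$ consist of $s$ and the indices following it in its row.

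**Lemma 2.4 :** *Let $|Y|\ge\aleph_k$. For each index $s$ and each $t\in Y^n$, let $\Phi_s(t)$ be a countable subset of $Y$ depending only on the coordinates of $t$ outside $s^+$. Then some $t\in Y^n$ has $t_s\notin\Phi_s(t)$ for all $s$.*

**Proof :** Take $Y_i\subseteq Y$ of size $\aleph_i$ for $1\le i\le k$. We fill row $i$ from $Y_i$, treating the rows in the order $k,\dots,1$ and each row from its beginning. When an index $s$ in row $i$ is reached, the only undetermined coordinates outside $s^+$ are those in rows $1,\dots,i-1$. There are at most $\aleph_{i-1}$ possibilities for these. The union of the corresponding sets $\Phi_s$ thus has size at most $\aleph_{i-1}$, and we choose $t_s\in Y_i$ outside it. ∎

## 3 Conjunctions

A system of $n$ *attributes* with value set $Y$ consists, for each $s=1,\dots,n$, of pairwise disjoint sets $V_{s,y}\in\Sigma$, $y\in Y$. A point *passes the test* $(s,y)$ if it lies in $V_{s,y}$. A *pattern* $F$ is a set of tests, at most one for each attribute, and $[F]$ is the set of points passing all of them. We write $F\le G$ when every test of $G$ belongs to $F$, and adjoin a least pattern $\bot$ with $[\bot]=\emptyset$. The patterns form a lattice, and the sets $[F]$ are the *conjunctions*.

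The basic example has $X=Y^n$ and $V_{s,y}=\{x\mid x_s=y\}$, with $\Sigma$ generated by these sets. We denote its class of conjunctions by $K_n(Y)$.

For $n,|Y|\ge2$ this class has Vapnik-Chervonenkis dimension $n$. Indeed, in a shattered set of three or more points, each point fails a test passed by all the others, and these tests involve distinct attributes. Conversely, the $n$ points obtained by altering one coordinate of a fixed point are shattered.

The usual rule returns the conjunction of all tests passed by every positive example. It can go wrong when the positive examples share a value of probability zero, and such a coincidence need not lie in any measurable set of small probability. Our rule uses a list to guard against it.

**Theorem 3.1 :** *Let $H$ be the conjunctions of any $n$ attributes on any measurable space. Let $N=\binom{n}{\lfloor n/2\rfloor}$ or, if $|Y|\le\aleph_k$ with $1\le k<\omega$, let $N=\binom{n+k-2}{k-1}$. Then*
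$$m_0(H,\epsilon,\delta)\le2\left\lceil\frac4\epsilon\ln\frac{2^{n+1}+4^N}{\delta}\right\rceil.$$

**Proof :** Choose the sets $\mathcal E(G)$ so that the list of every pattern other than $\bot$ is a union of $N$ chains. For the second value of $N$ this is Lemma 2.3. For the first, take every $\mathcal E(G)$ empty and apply the theorems of Sperner and Dilworth.

The rule takes two samples of length $m$. Let $F_x$ be the set of tests passed by $x$, and let $F$ be the join of the $F_x$ over the positive examples of the first sample. If there are none, the output is $\emptyset$. Otherwise it is
$$h=\bigcup\{[G]\mid G\in L(F),\ [G]\text{ contains no negative example of the second sample}\}.$$
Fix $\mu$ and a target $c=[C]$. The analysis has three stages.

**Stage 1:** We replace $h$ by a set which depends measurably on the sample. Call a test $(s,y)$ *null* if $\mu(V_{s,y})=0$, and call a pattern other than $\bot$ *solid* if it has no null tests. There are countably many solid patterns. Let $\mathcal M$ be the countable set consisting of $C$, the solid patterns, and the members of $\mathcal E(G)$ for solid $G$. After discarding a null set of samples, we may assume that no example passes a null test occurring in a member of $\mathcal M$.

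Let $\bar F_x$ be $F_x$ with its null tests deleted. This is a measurable function of $x$ with countably many values. Define $\bar F$ and $\bar h$ from the $\bar F_x$ as $F$ and $h$ were defined from the $F_x$.

For each example $x$ and each $E\in\mathcal M$, we have $F_x\le E$ if and only if $\bar F_x\le E$. Hence $F\le E$ if and only if $\bar F\le E$. It follows that $\bar F\le C$, and that $L(F)$ and $L(\bar F)$ have the same solid members. A pattern which is not solid defines a null set, and $h$ and $\bar h$ are finite unions, so they differ by a null set. Finally $[\bar F]\subseteq\bar h$, because $\bar F\in L(\bar F)$ and $[\bar F]\subseteq c$. Thus
$$\mathrm{er}_\mu(h)=\mathrm{er}_\mu(\bar h)\le\mu(c\setminus[\bar F])+\mu(\bar h\setminus c).$$

**Stage 2:** Build $\bar F$ one example at a time, starting from $\bot$. It increases at most $n+1$ times. Consider the quantity equal to $2^{-(\text{number of increases so far})}$ while $\mu(c\setminus[\bar F])>\epsilon/2$, and to zero afterwards. An example in $c\setminus[\bar F]$ causes an increase, so each step multiplies the expectation of this quantity by at most $1-\epsilon/4$. Hence
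$$\Pr\big(\mu(c\setminus[\bar F])>\epsilon/2\big)\le2^{n+1}e^{-\epsilon m/4}.$$

**Stage 3:** Fix a first sample with $\bar F\ne\bot$. Put $\nu(B)=\mu(B\setminus c)$ and $\eta=\epsilon/(4N)$. Cover the sets $[G]$, $G\in L(\bar F)$, by $N$ chains of such sets, and add $\emptyset$ to each chain.

Given non-negative integers $q_1,\dots,q_N$ with sum $N$, put $W_0=\emptyset$. Obtain $W_j$ by adjoining to $W_{j-1}$ the smallest member $B$ of the $j$th chain with $\nu(B\setminus W_{j-1})\ge q_j\eta$. Discard the sequence if at some step there is no such member. This produces at most $\binom{2N-1}{N}\le4^N$ sets $W_N$, each with $\nu(W_N)\ge\epsilon/4$.

We claim that if $\nu(\bar h)>\epsilon/2$ then $\bar h$ contains one of them. Let $B_j$ be the largest member of the $j$th chain with no negative example of the second sample, so that $\bar h=\bigcup_jB_j$. Choose successively $q_j=\lfloor\nu(B_j\setminus W_{j-1})/\eta\rfloor$, reduced just enough to keep the running sum at most $N$. Then $W_j\subseteq B_1\cup\dots\cup B_j$. If the sum never reached $N$, we would have
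$$\nu(\bar h)\le\sum_j\nu(B_j\setminus W_{j-1})<\sum_j(q_j+1)\eta<\epsilon/2.$$
This proves the claim. Since the second sample misses $\bar h\setminus c$,
$$\Pr\big(\mu(\bar h\setminus c)>\epsilon/2\big)\le4^Ne^{-\epsilon m/4}.$$
Adding the two probabilities gives the theorem. ∎

By Stage 1 the error of this rule is measurable for the completed product measure. The results of this section are therefore unchanged if that is demanded of every rule.

We next show that the lists cannot be avoided. Arrange the attributes in $k$ rows. A *tail* is a set $a$ of attributes such that $s^+\subseteq a$ for all $s\in a$. For $t\in Y^n$ put
$$C(t,a)=\bigcap_{s\notin a}V_{s,t_s}.$$

**Theorem 3.2 :** *Let $|Y|\ge\aleph_k$, where $1\le k<\omega$, and let $\mathcal A$ be a family of $N\ge1$ non-empty tails, none containing another. If $\epsilon\le1/16$ and $\delta\le1/8$, then*
$$m_0(K_n(Y),\epsilon,\delta)>\frac{N}{16\epsilon}.$$
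*This holds even if the targets are restricted to the sets $C(t,a)$ with $a\in\mathcal A\cup\{\emptyset\}$.*

**Proof :** Suppose that an $(\epsilon,\delta)$-correct rule uses $m\le N/(16\epsilon)$ examples. Put $p=8\epsilon/N$, so that $Np\le1/2$ and $(1-p)^m\ge1/2$.

Let $\lambda$ be the measure on $Y$ which is $0$ on countable sets and $1$ on their complements. Let $\gamma(t,a)$ be the product measure with factor $\lambda$ for $s\in a$ and the point mass at $t_s$ for $s\notin a$. Define
$$\mu_\emptyset=(1-Np)\gamma(t,\emptyset)+p\sum_{b\in\mathcal A}\gamma(t,b),$$
$$\mu_a=\frac1{1-p}\Big[(1-Np)\gamma(t,a)+p\sum_{b\in\mathcal A\setminus\{a\}}\gamma(t,a\cup b)\Big]\qquad(a\in\mathcal A).$$
For $a\in\mathcal A\cup\{\emptyset\}$, the pair $C(t,a),\mu_a$ depends only on $a$ and the coordinates of $t$ outside $a$. Choose a failure set $Q_a$ for it which depends only on the same data.

Let $b_1,\dots,b_m$ be independent, each equal to $\emptyset$ with probability $1-Np$ and to each member of $\mathcal A$ with probability $p$. Let $U_a$ be the event that no $b_j$ equals $a$, so that $\Pr(U_a)\ge1/2$ for $a\in\mathcal A$. We shall find $t$ and a random sample $\mathbf x$ such that, almost surely,
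$$x_j\in C(t,a)\iff b_j\subseteq a\qquad(a\in\mathcal A\cup\{\emptyset\}),\tag{1}$$
and such that
$$\Pr(\mathbf x\in Q_\emptyset)\le\tfrac18,\qquad\Pr(\mathbf x\in Q_a\mid U_a)\le\tfrac14\quad(a\in\mathcal A).\tag{2}$$

**Stage 1:** We show that (1) and (2) give a contradiction. Each event $U_a\cap\{\mathbf x\notin Q_a\cup Q_\emptyset\}$ has probability at least $3/8-1/8=1/4$. Hence some outcome satisfying (1) lies in at least $N/4$ of them. Let $h$ be the output on this sample labelled by $C(t,\emptyset)$.

For each of these $a$, the target $C(t,a)$ gives the same labels, by (1) and the choice of $\mathcal A$. So $h$ has error at most $\epsilon$ for $C(t,a)$ under $\mu_a$. As $\mu_a\ge\gamma(t,a)/2$, we obtain $\gamma(t,a)(h)\ge1-2\epsilon\ge7/8$. But $C(t,\emptyset)$ is null for $\gamma(t,a)$. The error of $h$ for $C(t,\emptyset)$ under $\mu_\emptyset$ is therefore at least $p\cdot\frac N4\cdot\frac78>\epsilon$, although $\mathbf x\notin Q_\emptyset$.

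**Stage 2:** Each $Q_a$ lies in the $\sigma$-algebra generated by countably many tests. So there is a countable $D_a\subseteq Y$ such that membership of $Q_a$ is unaffected when coordinates outside $D_a$ are changed to other values outside $D_a$. Let $\Phi_s(t)$ be the union of the $D_a$ with $s\in a\in\mathcal A$. Since these $a$ contain $s^+$, Lemma 2.4 gives $t$ such that $t_s\notin D_a$ whenever $s\in a$.

Choose $u\in Y$ outside all the $D_a$, including $D_\emptyset$, and different from all the $t_s$. Let $x_j$ be $t$ with its coordinates in $b_j$ replaced by $u$. Then (1) holds.

The coordinates of $x_j$ in $a\cup b_j$ lie outside $D_a$, and its other coordinates agree with $t$. The same is true of $\gamma(t,a\cup b_j)$-almost every point. Hence the indicator of $\mathbf x\in Q_a$ equals the measure of $Q_a$ under $\prod_j\gamma(t,a\cup b_j)$. Averaging over the $b_j$ gives
$$\Pr(\mathbf x\in Q_\emptyset)=\mu_\emptyset^m(Q_\emptyset)\le\delta,\qquad\Pr(\mathbf x\in Q_a\mid U_a)=\mu_a^m(Q_a)\le\delta,$$
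which proves (2). ∎

**Corollary 3.3 :** *Let $n\ge2$, $\epsilon\le1/16$ and $\delta\le1/8$. If $|Y|=\aleph_k$ with $2\le k<\omega$, then*
$$m_0(K_n(Y),\epsilon,\delta)=\Theta\left(\frac{n^{k-1}+\ln(1/\delta)}{\epsilon}\right),$$
*with constants depending only on $k$. If $|Y|\ge\aleph_n$, then with absolute constants*
$$m_0(K_n(Y),\epsilon,\delta)=\Theta\left(\frac{2^n/\sqrt n+\ln(1/\delta)}{\epsilon}\right).$$

**Proof :** The upper bounds follow from Theorem 3.1, and the lower bound in $\delta$ from Theorem 2.2(ii). With $k$ rows of length at least $\lfloor n/k\rfloor$ there are at least $(n/k)^k$ tails. At least $(n/k)^k/(n+1)$ of them have the same positive size, and we apply Theorem 3.2 to these. With $n$ rows of length one every set is a tail, and we use the sets of size $\lceil n/2\rceil$. ∎

The bound of [SAB] would give about $2n\ln(6/\epsilon)/\epsilon$ for $K_n(\mathbb R)$. In fact, for fixed $\epsilon$ and $\delta$ in the above range, a sample size linear in $n$ is possible if and only if $2^{\aleph_0}\le\aleph_2$. A polynomial sample size is possible if and only if $2^{\aleph_0}<\aleph_\omega$.

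## 4 Borel Distributions

If $\mathbb R^n$ is given its Borel $\sigma$-algebra, the class $K_n(\mathbb R)$ obeys the classical bounds. We now show that other systems of Borel attributes need not.

A *Sierpiński set* is an uncountable set of reals which meets every Lebesgue null set in a countable set. Adding $\kappa$ random reals to a model of the generalised continuum hypothesis, where $\kappa=\aleph_k$ with $k\ge1$ or $\kappa=\aleph_{\omega+1}$, gives a model with $2^{\aleph_0}=\kappa$ and a Sierpiński set of size $\kappa$ [BaJu]. Our use of Lemma 2.4 with null sets follows the method of Shipman [Ship] for strong Fubini theorems.

**Theorem 4.1 :** *Suppose that there is a Sierpiński set of size $\aleph_k$, where $1\le k<\omega$. Give $X=\mathbb N\times[0,1]^n$ its Borel $\sigma$-algebra. There is a system of $n$ attributes on $X$, with $|Y|=\aleph_k$ and every $V_{s,y}$ closed, whose conjunctions satisfy the conclusions of Theorem 3.2 and Corollary 3.3.*

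**Proof :** Give $\Omega=[0,1]^{\mathbb N}$ the product Lebesgue measure, and transfer the Sierpiński set to $\Omega$ by a Borel isomorphism preserving null sets. Each of its members agrees in some coordinate with only countably many others. A maximal subset $Y$ whose members differ pairwise in every coordinate therefore has size $\aleph_k$. Put
$$V_{s,y}=\{(i,z)\in X\mid z_s=y(i)\}.$$
These sets are closed, and pairwise disjoint for fixed $s$.

We follow the proof of Theorem 3.2. Divide $\mathbb N$ into blocks $I_1,I_2,\dots$ of size $16m^2$. For a block $I$, let $\gamma_I(t,a)$ be the distribution of $(i,z)$, where $i$ is uniform on $I$, the $z_s$ for $s\in a$ are independent and uniform on $[0,1]$, and $z_s=t_s(i)$ for $s\notin a$. Define $\mu_{a,I}$ and Borel failure sets $Q_{a,I}$ as before, with $\gamma_I$ in place of $\gamma$.

Given $I$ and the $b_j$, draw the $x_j$ independently from $\gamma_I(t,b_j)$. Then (1) holds almost surely. For fixed $I$ the sample has distribution $\mu_{\emptyset,I}^m$, so it lies in $Q_{\emptyset,I}$ with probability at most $1/8$. For $a\in\mathcal A$ put
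$$f_{a,I}(t)=\Pr(\mathbf x\in Q_{a,I}\mid U_a).$$

Fix the coordinates of $t$ outside $a$, which fixes $Q_{a,I}$, and let those in $a$ be a random point of $\Omega^a$. Then $f_{a,I}$ is a Borel function of the numbers $t_s(i)$ with $s\in a$ and $i\in I$. Conditionally on $U_a$ and on the $m$ indices $i$ being distinct, the sample has the same distribution as a sample from $\mu_{a,I}$ with distinct indices. Two indices coincide with probability at most $1/32$, so $f_{a,I}$ has mean at most $5/32$.

Different blocks give independent variables with values in $[0,1]$. By the strong law of large numbers,
$$\limsup_{J\to\infty}\frac1J\sum_{l=1}^Jf_{a,I_l}(t)\le\frac5{32}\tag{3}$$
outside a Borel null set $Z_a\subseteq\Omega^a$. This set depends only on the coordinates of $t$ outside $a$.

We claim that some $t\in Y^n$ satisfies (3) for every $a\in\mathcal A$. List $a$ as $s_1,\dots,s_r$, respecting the order within each row. Suppose that the section of $Z_a$ at $t_{s_1},\dots,t_{s_{j-1}}$ is null. By Fubini's theorem, the values of $t_{s_j}$ for which the next section is not null form a null set. (For $j=r$ we mean the values which complete a point of $Z_a$.) This null set meets $Y$ in a countable set, determined by coordinates outside $s_j^+$. Let $\Phi_s(t)$ be the union, over $a\in\mathcal A$, of the countable sets so obtained for $s$. Lemma 2.4 now proves the claim.

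Fix such a $t$, and take $J$ so large that all the averages in (3) are at most $1/4$. Choose $I$ uniformly from $I_1,\dots,I_J$ before drawing the sample. Then (2) holds with $Q_{a,I}$ in place of $Q_a$. Stage 1 of Theorem 3.2 selects a single outcome, and so a single block, and gives the same contradiction. The corollary follows as before. ∎

**Corollary 4.2 :** *Let $n,\epsilon,\delta$ be as in Corollary 3.3. If $2^{\aleph_0}=\aleph_k$ with $2\le k<\omega$, the conjunctions of any $n$ Borel attributes on a standard Borel space can be learned from*
$$O\big((n^{k-1}+\ln(1/\delta))/\epsilon\big)$$
*examples, with a constant depending only on $k$. This order is attained in the model with $\aleph_k$ random reals. In the model with $\aleph_{\omega+1}$ random reals the worst case has order $(2^n/\sqrt n+\ln(1/\delta))/\epsilon$.*

**Proof :** Each attribute has at most $2^{\aleph_0}$ non-empty sets $V_{s,y}$. Apply Theorems 3.1 and 4.1. ∎

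## 5 Finite Height and Lines

A *flat* of $H$ is a finite intersection of members of $H$, with $X$ included as the empty intersection. The *height* of $H$ is the greatest $d$ for which there is a chain $F_0\subsetneq\dots\subsetneq F_d$ of flats. Conjunctions have finite height, and so do the zero sets of polynomials of bounded degree on $\mathbb R^n$. When the height is finite the flats form a lattice, and every set lies in a smallest flat, its *closure*.

**Theorem 5.1 :** *Let $H\subseteq\Sigma$ have finite height $d\ge1$, and let $|H|\le\aleph_k$, where $1\le k<\omega$. Put $N=\binom{d+k-2}{k-1}$ and $D=2dN\log(3N)$. Then on any measurable space*
$$m_0(H,\epsilon,\delta)\le\left\lceil\frac{2D\ln(6/\epsilon)+\ln(2/\delta)}{\epsilon(1-\sqrt\epsilon)}\right\rceil.$$

**Proof :** Apply Lemma 2.3 to the flats. The rule forms the closure $F$ of the positive examples, and returns the union $h$ of the members of $L(F)$ containing no negative example. This is a union of at most $N$ flats.

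Fix $c$ and $\mu$. Call a set of positive measure a *cell* if every flat either contains it or meets it in a null set. Every set $B$ of positive measure contains a cell, namely $B\cap G$ for a flat $G$ minimal subject to $\mu(B\cap G)>0$. Fix a maximal disjoint family of cells. It is countable and covers almost all of $X$.

Let $\mathcal M$ consist of $c$ and the members of $\mathcal E(G)$, as $G$ ranges over the closures of finite unions of these cells. As $\mathcal M$ is countable, we may discard a null set of samples and assume that each example lies in a cell, and that a member of $\mathcal M$ contains an example only if it contains its cell.

Let $G$ be the closure of the union of the cells of the positive examples. Then $F\subseteq G\subseteq c$. If some $E\in\mathcal E(G)$ contained $F$, it would contain these cells and hence $G$, which is impossible. So $G\in L(F)$, and $h$ contains the cell of every positive example. Each flat making up $h$ misses the negative examples, and so meets their cells in null sets.

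Now regard the cells as the points of a countable probability space, and identify each flat with the set of cells it contains. Errors are unchanged, and $h$ is consistent with the sample of cells. The flats have Vapnik-Chervonenkis dimension at most $d$ there, because $r$ shattered cells give a chain of $r+1$ flats. Unions of at most $N$ flats therefore have dimension at most $2dN\log(3N)$, by [BEHW, Lemma 3.2.3]. Theorem 2.2(i) completes the proof. ∎

Thus every class of finite height and size less than $\aleph_\omega$ is learnable. Given a Sierpiński set of size $\aleph_\omega$, this is sharp even for Borel distributions. For each $n\ge2$, take the concepts $C(t,a)$ with $|a|\le1$ from Theorem 4.1 with $k=n$, and place these classes on disjoint spaces. Their union consists of $\aleph_\omega$ closed sets, and has height $3$ and Vapnik-Chervonenkis dimension at most $2$. Taking $\mathcal A$ to be the singletons shows that $m_0>n$ for every $n$ when $\epsilon=1/16$ and $\delta=1/8$.

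For lines the dependence on $k$ can be found exactly. Let $H$ be the set of lines in $X=\mathbb R^2$, and let $\Sigma$ be generated by $H$. Let $R_m$ be the infimum of the numbers $\rho$ for which there is a rule on $m$ examples with the following property: for every $c\in H$ and every $\mu$, its error is bounded above by a measurable function of the sample with mean at most $\rho$.

**Theorem 5.2 :** *Let $1\le k<\omega$. If $2^{\aleph_0}\le\aleph_k$ and $m\ge3$, then*
$$R_m\le\frac{\max(2,k/e)}{m-2}.$$
*If $2^{\aleph_0}\ge\aleph_k$ and $0<p<1/k$, then*
$$R_m\ge\left(\frac1{kp(1-p)^m}+\frac1{1-kp}\right)^{-1}.$$

**Proof :** We treat the two inequalities in turn.

**Stage 1:** Apply Lemma 2.3 to the flats. For a line $\ell$ put $\ell^\circ=\{x\mid\ell\in L(\{x\})\}$. This set is $\ell$ with countably many points removed. Points have depth $2$, so each lies in at most $k$ of the sets $\ell^\circ$.

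If there are two distinct positive points, the rule returns the line through them. If there is at most one positive example, it returns the set of positive examples. If there are at least two, all equal to $x$, it returns $\{x\}$ together with every $\ell^\circ\ni x$ for which $\ell$ contains no negative example. Call the output $h$.

Fix $c$ and $\mu$, and call a point of positive measure an *atom*. Only countably many sets $\ell^\circ$ have positive measure, since each atom lies in at most $k$ of them, and two lines meet in an atom or a null set. After discarding a null set of samples, we may assume that each positive example which is not an atom lies in $c^\circ$ and in no other $\ell^\circ$ of positive measure.

Let $T$ be the event that there are at least two positive examples, all equal to one atom. Outside $T$ we have $\mu(h\setminus c)=0$. Condition on $T$, on the atom $x$, and on the positions of its first two occurrences. Let $\ell\ne c$ pass through $x$, and put $w=\mu(\ell\setminus\{x\})$. The other $m-2$ examples are independent, and each lies in $\ell\setminus\{x\}$ with probability at least $w$. The expected contribution of $\ell^\circ$ to $\mu(h\setminus c)$ is thus at most $w(1-w)^{m-2}\le1/(e(m-2))$. Hence $\mu(h\setminus c)$ has a measurable upper bound with mean at most
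$$\frac{k\Pr(T)}{e(m-2)}.$$

Next call two points of $c$ *alike* if they are equal or if neither is an atom. Draw a further example $x_{m+1}$, and let $T'$ be the event $T$ for the longer sample. Call a positive example *critical* if $T'$ fails and one of the following holds: there are at most two positive examples in all; or the other positive examples are alike, and it is unlike them. At most two examples are critical.

Almost every point of $c\setminus h$ would be critical as $x_{m+1}$. This is immediate in the first two cases of the rule, and in the third $h$ contains almost every point alike to $x$. So $\mu(c\setminus h)$ has a measurable upper bound with mean $\beta=\Pr(x_{m+1}\text{ is critical})$. If $T$ holds and $T'$ fails then $x_{m+1}$ is critical. By symmetry, therefore,
$$\beta\le\frac{2(1-\Pr(T'))}{m+1}\le\frac{2(1-\Pr(T)+\beta)}{m+1}.$$
Thus $\beta\le2(1-\Pr(T))/(m-1)$. Adding the two means proves the first inequality.

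**Stage 2:** For a line $\ell$, let $\gamma_\ell$ be the $\{0,1\}$-valued measure on $\Sigma$ carried by $\ell$ and vanishing on points. Let $\gamma_X$ be the $\{0,1\}$-valued probability measure vanishing on lines.

Fix pairwise non-parallel vectors $v_0,\dots,v_k$. For $t\in\mathbb R^k$ put $z_0=\sum_{s=1}^kt_sv_s$ and $\ell_s=z_0+\mathbb Rv_s$. Pair the target $\ell_0$ with the measure having mass $1-kp$ at $z_0$ and remainder $p\sum_{s=1}^k\gamma_{\ell_s}$. For $s\ge1$ pair the target $\ell_s$ with
$$\frac{(1-kp)\gamma_{\ell_s}+(k-1)p\,\gamma_X}{1-p}.$$
This last pair does not depend on $t_s$.

Take $\rho>R_m$ and a corresponding rule. For the $s$th pair choose a measurable upper bound $\phi_s$ on the error, with mean at most $\rho$. Choose also a countable family $D_s$ of lines, containing $\ell_s$, such that $\phi_s$ depends only on which members of $D_s$ contain each example. For $s\ge1$ make these choices independently of $t_s$.

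By Lemma 2.4 with $k$ rows of length one, we can choose $t$ so that, for each $s\ge1$, the only member of $D_s$ through $z_0$ is $\ell_s$. For $1\le b\le k$ choose $z_b\in\ell_b$ lying on no other member of $D_0\cup\dots\cup D_k$. If $s\ge1$ and $s\ne b$, then $\ell_b\notin D_s$, so $z_b$ lies on no member of $D_s$.

Draw $m$ independent examples, each equal to $z_0$ with probability $1-kp$ and to each other $z_b$ with probability $p$. Label only $z_0$ as positive, and let $h$ be the output. Let $U_s$ be the event that $z_s$ does not occur. The labels and the incidences with $D_0$ are distributed as for the pair with target $\ell_0$. Given $U_s$, the labels and the incidences with $D_s$ are distributed as for the pair with target $\ell_s$. Writing $\theta_s=\mathbb E[\gamma_{\ell_s}(h)\mid U_s]$, we obtain
$$\rho\ge p(1-p)^m\sum_{s=1}^k\theta_s,\qquad\rho\ge(1-kp)(1-\theta_s).$$
Eliminating the $\theta_s$ gives the second inequality. ∎

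**Corollary 5.3 :** *The lines of the plane, with the $\sigma$-algebra they generate, are learnable if and only if $2^{\aleph_0}<\aleph_\omega$. For each integer $k\ge6$,*
$$2^{\aleph_0}=\aleph_k\quad\text{if and only if}\quad\lim_{m\to\infty}mR_m=\frac ke.$$

**Proof :** If $2^{\aleph_0}<\aleph_\omega$, learnability follows from Theorem 5.1. Otherwise take $p=1/(2k)$ in Theorem 5.2 and let $k\to\infty$. This gives $R_m\ge1/4$ for every $m$, whereas an $(\epsilon,\delta)$-correct rule gives $R_m\le\epsilon+\delta$.

If $2^{\aleph_0}=\aleph_j$ with $j$ finite, the choice $p=1/m$ gives
$$j/e\le\liminf mR_m\le\limsup mR_m\le\max(2,j/e).$$
Since $5/e<2<6/e$, the equivalence follows. ∎

Finally, finite height cannot be weakened to finite Vapnik-Chervonenkis dimension in Theorem 5.1. The example is modelled on the symmetry argument of Freiling [Frei].

**Theorem 5.4 :** *If $|Y|\ge\aleph_2$, the class of singletons of $Y$ and their complements is not learnable on the $\sigma$-algebra it generates.*

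**Proof :** Suppose that a rule is $(\epsilon,\delta)$-correct with $\epsilon,\delta<1/2$. Let $\mu_y$ be the average of $\lambda$ and the point mass at $y$. Choose failure sets for the targets $\{y\}$ and $Y\setminus\{y\}$ under $\mu_y$, and a countable set $D_y\ni y$ serving for both as in Theorem 3.2. Lemma 2.4 gives $y\notin D_z$ and $z\notin D_y$.

Draw the examples uniformly from $\{y,z\}$, with $y$ positive and $z$ negative. With probability at least $1-2\delta$, the sample avoids both the failure set for $\{y\}$ under $\mu_y$ and that for $Y\setminus\{z\}$ under $\mu_z$. The output must then have $\lambda$-measure both $0$ and $1$. ∎
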